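# Which targets can one-step implicit sampling learn from every MCMC kernel?

Claude

*Autonomous unpublished manuscript*

## Abstract

One-step implicit sampling (OSIS) trains a generator by moving its output distribution part of the way towards an MCMC refinement of itself. The method accepts any target-invariant kernel, but its convergence theory covers only exact Langevin diffusion. We determine the targets $\pi$ on $\mathbb R^d$ for which the idealised iteration converges with every ergodic reversible kernel. For initialisations of finite KL divergence, they are exactly the log-concave targets. For initialisations of finite Rényi divergence of order $1+1/\nu$, they are exactly those with $\pi^{-1/(d+\nu)}$ convex, and a spectral gap then gives a geometric rate. For kernels with bounded density and arbitrary initial densities, they are exactly Borell's convex measures. Outside this last class, a single uniformly ergodic kernel can make the sampler collapse at every small learning rate. Finally, with the sliced Wasserstein loss, no target in dimension $d\ge3$ works with every kernel.

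## 1 Introduction

**Sampling by imitating a Markov chain.** A target $\pi\propto e^{-\mathcal E}$ is usually sampled by iterating a $\pi$-invariant kernel $K$. Amortised methods move this cost into training. In OSIS (Pauline et al., 2026), a generator with output distribution $\rho$ takes a gradient step towards $K\rho$. In the idealised form of the algorithm, $\rho$ travels a fraction $\eta$ of the Wasserstein geodesic to $K\rho$, where $\eta$ is the learning rate.

**The role of the kernel.** Pauline et al. experiment with Metropolis-adjusted Langevin (MALA), random-walk Metropolis and several other kernels. Their theorems take $K$ to be Langevin diffusion run for a time $h$. They prove convergence when $\pi$ satisfies a log-Sobolev inequality, $\nabla^2\mathcal E\succeq-\kappa I$, and $\kappa h(1-\eta)<2$.

One might expect any ergodic kernel to work. At $\eta=1$ the iteration is the Markov chain itself, and at every $\eta$ its only fixed point is $\pi$. We therefore ask: *for which targets does convergence of the chain guarantee convergence of the sampler that it trains?*

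**Contributions.** The answer is a scale of convexity conditions, indexed by the quality of the initialisation.

1. For each Rényi order $p\in[1,\infty)$, we give a necessary and sufficient condition on $\pi$. When it fails, OSIS has a periodic orbit (Theorem 4.2). When it holds and $p>1$, a spectral gap gives a geometric rate (Theorem 4.3).

The endpoint of the scale is a classical family from convex geometry.

2. Convex measures are exactly the targets on which all bounded ergodic kernels succeed (Theorem 4.4). They are also exactly the targets on which a warm start can never collapse (Theorem 4.5).

The main synthetic benchmarks of Pauline et al. use a sliced loss, for which the answer changes.

3. With the sliced Wasserstein loss and $d\ge3$, periodic orbits exist for every target, including the standard Gaussian (Theorem 4.6).

## 2 The iteration: training against an arbitrary kernel

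### 2.1 Preliminaries

Throughout, $\mathcal E\in C^2(\mathbb R^d)$ and $\eta\in(0,1)$. Initial distributions are absolutely continuous, and we identify distributions with their densities. No moments are assumed.

A *kernel* always means a $\pi$-reversible Markov kernel. Thus $\rho=f\pi$ implies $K\rho=(Kf)\pi$. We call $K$

- *ergodic* if $\|K^n(x,\cdot)-\pi\|_{\rm TV}\to0$ for $\pi$-almost every $x$;
- *uniformly ergodic* if there are $n$ and $\varepsilon>0$ with $K^n(x,\cdot)\ge\varepsilon\pi$ for all $x$;
- *bounded* if there is $C$ with $K(x,\cdot)\le C\pi$ for all $x$.

MALA and Gaussian random-walk Metropolis are ergodic (Tierney, 1994). We write $\lambda(K)$ for the norm of $K$ on the mean-zero functions in $L^2(\pi)$. A uniformly ergodic kernel is ergodic and has $\lambda(K)^n\le1-\varepsilon$.

### 2.2 Training updates

**Wasserstein loss.** Let $T_k$ be the unique gradient of a convex function that pushes $\rho_k$ to $K\rho_k$ (McCann, 1995). It is the optimal transport map when second moments are finite. The idealised OSIS iteration is

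$$\rho_{k+1}=\big((1-\eta)\,\mathrm{Id}+\eta T_k\big)_\#\rho_k.\tag{1}$$

**Sliced loss.** For a unit vector $\omega$, let $T_{k,\omega}$ be the increasing map between the projections of $\rho_k$ and $K\rho_k$ on $\omega$. A Wasserstein gradient step on $d/2$ times the squared sliced distance gives

$$\rho_{k+1}=(\mathrm{Id}+\eta v_k)_\#\rho_k,\qquad v_k(x)=d\,\mathbb E_\omega\big[(T_{k,\omega}(\omega\cdot x)-\omega\cdot x)\,\omega\big],\tag{2}$$

where $\omega$ is uniform on the sphere. The factor $d$ makes (1) and (2) agree on translations.

## 3 Connections and related work

**Connection to implicit samplers.** Training a generator against its own MCMC refinement goes back at least to Li et al. (2017). Cao et al. (2026) and Wang and Yu (2026) instead build the training direction from scores. To our knowledge, the Langevin results of Pauline et al. are the only published convergence results for (1).

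**Connection to displacement convexity.** The classes of targets below are due to Borell (1975). That they make the relevant divergence convex along Wasserstein geodesics is known. See McCann (1997) for KL, and Ohta (2016) for the curvature-dimension condition $\mathrm{CD}(0,N)$ with $N<0$. Our positive results at finite order combine this fact with data processing. The estimates for one application of $K$ are strong data-processing inequalities (cf. Raginsky, 2016), and the variance bound for $p\ge2$ follows Vempala and Wibisono (2019). The main new work lies in the converses, in convergence at the endpoint, and in the sliced case.

**Connection to cycling algorithms.** Equation (1) is a Krasnoselskii–Mann iteration. Fixed-point theory in Wasserstein space typically assumes a form of nonexpansiveness (Bërdëllima and Steidl, 2022), which general kernels lack. Prescribing a cycle and then building an instance that realises it is the strategy of Goujaud et al. (2023) for the heavy-ball method. Bou-Rabee (2026) uses such cycles for kinetic Langevin schemes. The gap argument in Appendix A.6 is standard for injective interval maps (cf. Keener, 1980).

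**Connection to sliced flows.** The sliced Wasserstein flow towards a fixed standard Gaussian converges from any start with finite entropy and second moment (Cozzi and Santambrogio, 2024). For general fixed targets, spurious critical points are an obstruction (Vauthier et al., 2025; arXiv:2612.44910). Our obstruction is different: it comes from the motion of $K\rho_k$ and is present for every $\pi$.

## 4 Theoretical analysis

### 4.1 Setting

Write $\mathsf R_1(\rho)=\mathrm{KL}(\rho\,\|\,\pi)$. For $p>1$, the Rényi divergence is

$$\mathsf R_p(\rho)=\frac1{p-1}\log\int(\rho/\pi)^p\,d\pi .$$

**Definition 4.1.** Let $\tau_p=\frac{p-1}{d(p-1)+1}$ for $1\le p<\infty$, and let $\tau_\infty=1/d$. We write $\pi\in\mathcal C_p$ if

$$\nabla^2\mathcal E+\tau_p\,\nabla\mathcal E\,\nabla\mathcal E^\top\succeq0\quad\text{on }\mathbb R^d.\tag{3}$$

These classes grow with $p$. The class $\mathcal C_1$ consists of the log-concave targets. For $p>1$, condition (3) says that $\pi^{-\tau_p}$ is convex. The members of $\mathcal C_\infty$ are the *convex measures* in Borell's sense.

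### 4.2 Main results

All proofs are in Appendix A. Theorems 4.2–4.5 concern iteration (1).

**Arbitrary ergodic kernels.**

**Theorem 4.2 (Characterisation at finite order).** *Fix $p\in[1,\infty)$ and $\eta\in(0,1)$.*

*(a) If $\pi\in\mathcal C_p$, then $\rho_k\to\pi$ in total variation for every ergodic kernel and every $\rho_0$ with $\mathsf R_p(\rho_0)<\infty$.*

*(b) If $\pi\notin\mathcal C_p$, then there are a uniformly ergodic kernel and a compactly supported $\rho_0$ with $\mathsf R_p(\rho_0)<\infty$ such that $\rho_2=\rho_0\ne\rho_1$.*

Thus any violation of (3), however small and wherever it occurs, can sustain a periodic orbit. The orbit consists of two bumps oscillating in opposite phase. Their power-law profile turns a gain in one moment of $\rho/\pi$ into stochastic domination, from which the kernel is built.

**Theorem 4.3 (Geometric rate).** *Let $1<p<\infty$, $\pi\in\mathcal C_p$ and $\mathsf R_p(\rho_0)<\infty$. For any kernel, put $\gamma=1-\lambda(K)^2$. Then*

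$$e^{\mathsf R_p(\rho_k)}-1\le\Big(1-\eta\gamma\min\Big\{p-1,\frac1{p-1}\Big\}\Big)^k\big(e^{\mathsf R_p(\rho_0)}-1\big).$$

For $p=2$ this reads $\chi^2(\rho_k\|\pi)\le(1-\eta\gamma)^k\chi^2(\rho_0\|\pi)$. The dimension enters the rate only through the spectral gap.

**Convex measures.** For a bounded kernel, no condition on the initial density is needed.

**Theorem 4.4 (Characterisation for bounded kernels).** *Fix $\eta\in(0,1)$.*

*(a) If $\pi\in\mathcal C_\infty$, then $\rho_k\to\pi$ in total variation for every bounded ergodic kernel and every $\rho_0$.*

*(b) If $\pi\notin\mathcal C_\infty$, then there are a bounded uniformly ergodic kernel and two disjoint balls such that every orbit started in one ball alternates between the two.*

The kernels in Theorems 4.2(b) and 4.4(b) depend on $\eta$. The next result shows that fixing the kernel and then lowering the learning rate does not restore convergence.

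**Theorem 4.5 (Collapse).**

*(a) If $\pi\in\mathcal C_\infty$, then $\|\rho_k/\pi\|_\infty$ is non-increasing for every kernel.*

*(b) If $\pi\notin\mathcal C_\infty$, then there are $\eta_0>0$ and one uniformly ergodic kernel with the following property. For every $\eta\le\eta_0$ there is a ball such that, if $\rho_0$ is concentrated on it, the iterates $\rho_k$ are concentrated on balls whose radii are summable in $k$.*

**The sliced loss.**

**Theorem 4.6 (Periodic orbits on every target).** *Let $d\ge3$. For every $\pi$ and every $\eta\in(0,1)$, there is a bounded uniformly ergodic kernel for which iteration (2) has a periodic orbit consisting of uniform distributions on ellipsoids.*

The kernel always proposes an ellipsoid of larger volume. The sliced step responds with a slightly different deformation. Around a suitable loop of shapes, these discrepancies cancel all of the proposed growth.

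## 5 Practical considerations

**Heavy tails.** The Student target $\pi\propto(1+|x|^2)^{-(d+\nu)/2}$ satisfies no log-Sobolev inequality. It lies in $\mathcal C_p$ exactly when $p\ge1+1/\nu$. Hence (1) converges with MALA or random-walk Metropolis from any Gaussian initialisation. At every Rényi order below $1+1/\nu$, some kernel has a periodic orbit of finite divergence.

**Several modes.** A target with two strict local modes lies outside $\mathcal C_\infty$, and the failure can occur with a very good kernel. Take $\pi=\frac12\mathcal N(-v,I)+\frac12\mathcal N(v,I)$, with $|v|$ large enough that $\theta=2^{d+1}e^{-3|v|^2/32}<1$. Appendix A.6 gives a chain that is within $4\theta$ of $\pi$ in total variation after three steps from any point. Yet for every $\eta\le1/2$, OSIS has an orbit that collapses between the modes.

**Minibatches.** Theorem 4.4(b) uses only that each sample moves a fraction $\eta$ towards a point in the convex hull of the refined samples. It therefore also holds for particle updates by minibatch matching, at every batch size.

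## 6 Conclusion

OSIS inherits convergence from every ergodic kernel precisely under the convexity conditions (3). With the sliced loss and $d\ge3$, no condition on the target suffices. Guarantees outside these classes must use more about the kernel than its mixing, or more about the initialisation than its divergence.

The kernels in the negative results are built for the purpose, and we do not show that MALA itself fails. Three cases remain open:

- whether the classes grow if only positive semidefinite kernels are allowed;
- whether Theorem 4.6 holds for $d=2$;
- what happens to warm starts under unbounded kernels when $\pi\in\mathcal C_\infty$ lies in no $\mathcal C_p$ with $p<\infty$.

## A Proofs

### A.1 Notation and two lemmas

Write $f_k=\rho_k/\pi$ and $g_k=Kf_k$. Norms of functions are taken with respect to $\pi$, and $(\xi_n)$ denotes the stationary chain with kernel $K$. Put $\psi_1(t)=t\log t$ and $\psi_p(t)=t^p-1$ for $p>1$, and let $\mathsf D_p(f\pi)=\int\psi_p(f)\,d\pi\ge0$. Set

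$$a=\frac{\eta}{2-\eta}\in(0,1),\qquad\text{so that}\qquad(1-\eta)(-a)+\eta=a.\tag{4}$$

We use the following consequence of the change-of-variables theorem of McCann (1997) and the concavity of $\det^{1/d}$. The iterates of (1) are absolutely continuous. Moreover, for $\rho_k$-almost every $x$, with $y=T_k(x)$ and $z=(1-\eta)x+\eta y$,

$$\rho_{k+1}(z)^{-1/d}\ge(1-\eta)\,\rho_k(x)^{-1/d}+\eta\,(K\rho_k)(y)^{-1/d}.\tag{5}$$

**Lemma A.1 (Displacement convexity; McCann, Ohta).** *If $\pi\in\mathcal C_p$ and $p<\infty$, then $\mathsf D_p(\rho_{k+1})\le(1-\eta)\mathsf D_p(\rho_k)+\eta\,\mathsf D_p(K\rho_k)$.*

*Proof.* For $p>1$, put $m=p-1$, $V=\pi^{-\tau_p}$ and $r=\rho^{-1/d}$. Then $(\rho/\pi)^m=V^{md+1}r^{-md}$. This expression is jointly convex in $(V,r)$, increasing in $V$ and decreasing in $r$. Convexity of $V$ and (5) therefore give

$$f_{k+1}(z)^m\le(1-\eta)f_k(x)^m+\eta\,g_k(y)^m .$$

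Integrate against $\rho_k(dx)$. For $p=1$, argue in the same way with $\log(\rho/\pi)=-\log\pi-d\log r$. ∎

All our counterexamples use the next lemma.

**Lemma A.2 (Completing a kernel).** *Let $A$ be a Borel set and $Q$ a Markov transition from $A$ to $A^c$ such that*

$$\int_A\pi(dx)\,Q(x,\cdot)\le\theta\pi\quad\text{for some }\theta<1.$$

*Then there is a reversible $K$ with $K(x,\cdot)=Q(x,\cdot)$ for $x\in A$ and $K^3(x,\cdot)\ge(1-\theta)^4\pi$ for all $x$. If $Q(x,\cdot)\le C\pi$ on $A$, then $K$ can be taken bounded.*

*Proof.* Disintegrate $1_A(x)\pi(dx)Q(x,dy)=\pi(dy)Q^*(y,dx)$. Here $Q^*(y,\cdot)$ is a measure on $A$ of mass at most $\theta$, and it vanishes for $y\in A$. If $Q\le C\pi$, we may take $Q^*\le C\pi$. Put $u(y)=1_{A^c}(y)\,(1-Q^*(y,A))$ and

$$K(x,dy)=1_A(x)Q(x,dy)+Q^*(x,dy)+\frac{u(x)u(y)}{\int u\,d\pi}\,\pi(dy).$$

This is a Markov kernel, and $\pi(dx)K(x,dy)$ is symmetric.

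For every $x$ we have $K(x,A^c)\ge1-\theta$. For $x\in A^c$ we have $K(x,\cdot)\ge(1-\theta)^2\pi|_{A^c}$. By reversibility, $K(\pi|_{A^c})$ has $\pi$-density $K(\cdot,A^c)\ge1-\theta$. Composing these three bounds proves the claim. ∎

### A.2 Proof of Theorem 4.2(a)

Let $\Delta_k=\mathsf D_p(\rho_k)-\mathsf D_p(K\rho_k)$, which is nonnegative by Jensen's inequality. Lemma A.1 gives $\mathsf D_p(\rho_{k+1})\le\mathsf D_p(\rho_k)-\eta\Delta_k$. Hence $\Delta_k\to0$. Since $\psi_p$ is superlinear, $(f_k)$ is also uniformly integrable.

Given $\xi_1$, both $F=f_k(\xi_0)$ and $F'=f_k(\xi_2)$ have conditional mean $g_k(\xi_1)$. Jensen's inequality therefore gives

$$\Delta_k\ge\mathbb E\Big[\tfrac12\psi_p(F)+\tfrac12\psi_p(F')-\psi_p\big(\tfrac{F+F'}2\big)\Big].$$

The bracket is nonnegative. By strict convexity, it is bounded away from zero on $\{F,F'\le L,\ |F-F'|\ge\varepsilon\}$. Since $F$ and $F'$ have mean one, $F-F'\to0$ in probability. Uniform integrability upgrades this to convergence in $L^1$. Consequently, for each fixed $n$,

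$$\|f_k-K^{2n}f_k\|_1\le n\,\mathbb E|F-F'|\to0 .$$

On the other hand, truncation at level $L$ gives

$$\|K^{2n}f_k-1\|_1\le L\int\|K^{2n}(x,\cdot)-\pi\|_{\rm TV}\,\pi(dx)+2\sup_j\|(f_j-L)_+\|_1 .$$

Let $k$, then $n$, then $L$ tend to infinity. This yields $\|f_k-1\|_1\to0$. ∎

### A.3 Proof of Theorem 4.2(b)

We construct a Wasserstein geodesic $(\mu_s)_{|s|\le1}$ and a kernel with $K\mu_{-a}=\mu_1$ and $K\mu_a=\mu_{-1}$.

**Step 1: two concave profiles.** Since $\tau_q$ is continuous in $q$, there are $q\in(p,\infty)$, a unit vector $e$ and a nonempty open set $O$ on which

$$\partial_e^2\mathcal E+\tau_q(\partial_e\mathcal E)^2<0 .$$

In particular $\partial_e^2\mathcal E<0$ on $O$. After shrinking $O$ and possibly reversing $e$, we may assume $\partial_e\mathcal E>0$ there.

Put $m=q-1$ and choose distinct points $z_1,z_2\in O$. Define

$$\beta_j=\tau_q\,\partial_e\mathcal E(z_j),\qquad h_j(t)=\big[\pi(z_j+te)\,(1+\beta_jt)^d\big]^{-m}.$$

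Using $\tau_q=m/(md+1)$, we find

$$\frac{h_j'(0)}{h_j(0)}=\beta_j>0,\qquad\frac{h_j''(0)}{h_j(0)}=m\big(\partial_e^2\mathcal E+\tau_q(\partial_e\mathcal E)^2\big)(z_j)<0 .$$

Let $b>0$ be small, and apply the intermediate value theorem to $h_j(\varepsilon)/h_j(-\varepsilon)$. This gives $\varepsilon_1>0>\varepsilon_2$, tending to zero with $b$, and constants $r_1,r_2>0$ such that $H_j(s)=r_j^{-md}h_j(\varepsilon_js)$ satisfies

$$H_1(\pm1)=1\pm b,\qquad H_2(\pm1)=1\mp b .$$

For small $b$, both $H_j$ are strictly concave on $[-1,1]$. Hence there is $c>1$ with

$$H_1(s)\ge c(1+bs),\qquad H_2(s)\ge c(1-bs)\qquad\text{for }s=\pm a.\tag{6}$$

**Step 2: the geodesic.** Independently of $b$, choose smooth functions $\phi_1,\phi_2$ with disjoint compact supports such that $\nabla\phi_j(x)=e+\beta_j(x-z_j)$ near $z_j$. Put $\phi=\varepsilon_1\phi_1+\varepsilon_2\phi_2$. Fix $b$ so small that $\|\nabla^2\phi\|\le1/2$ and the two segments $\{z_j+s\varepsilon_je:|s|\le1\}$ are disjoint.

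For $|s|\le1$, the map $S_s=\mathrm{Id}+s\nabla\phi$ is a diffeomorphism. The Jacobian of $S_{s'}\circ S_s^{-1}$ is $(I+s'\nabla^2\phi)(I+s\nabla^2\phi)^{-1}$, which is symmetric and positive definite. So $S_{s'}\circ S_s^{-1}$ is the gradient of a convex function.

Let $J$ be uniform on $\{1,2\}$. Let $\zeta$ be independent of $J$, with density proportional to $|\zeta|^{-d/q}$ on the unit ball. For small $r>0$, let $\mu_s$ be the law of

$$X_s=S_s(z_J+rr_J\zeta)=z_J+s\varepsilon_Je+rr_J(1+s\varepsilon_J\beta_J)\zeta .$$

For small $r$, the eight balls carrying $\mu_{\pm a}$ and $\mu_{\pm1}$ are disjoint. Since $q>p$, each $\mathsf R_p(\mu_s)$ is finite. By (4), once $K\mu_{\mp a}=\mu_{\pm1}$, iteration (1) exchanges $\mu_{-a}$ and $\mu_a$.

**Step 3: stochastic domination.** The variable $W=|\zeta|^{dm/q}$ is uniform on $[0,1]$. The density ratio $F_s=(\mu_s/\pi)(X_s)$ satisfies

$$F_s^m=c_r\,(1+o(1))\,H_J(s)/W\qquad(r\to0),$$

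where the error is uniform and $c_r$ does not depend on $J$ or $s$. For $|s|=a$, $|s'|=1$ and $t>0$, concavity of $\min\{1,\cdot\}$ and (6) give

$$\mathbb P\Big(\frac{H_J(s')}W>t\Big)=\frac12\sum_\pm\min\Big\{1,\frac{1\pm b}t\Big\}\le\frac12\sum_\pm\min\Big\{1,\frac{1\pm ab}t\Big\}\le\mathbb P\Big(\frac{H_J(s)}W>ct\Big).$$

We can therefore fix $r$ and $\theta<1$ such that $F_{s'}$ is stochastically dominated by $\theta^2F_s$.

**Step 4: the kernel.** Let $(s,s')$ be $(-a,1)$ or $(a,-1)$, and put $f=\mu_s/\pi$ and $g=\mu_{s'}/\pi$. By Step 3, there is a coupling $(X,Y)$ of $\mu_s$ and $\mu_{s'}$ with $g(Y)\le\theta^2f(X)$.

Define the integer $N(x)$ by $\theta^{N(x)+1}<f(x)\le\theta^{N(x)}$. For almost every $x\in\{f>0\}$, let $Q(x,\cdot)$ be the law of $Y$ given $N(X)=N(x)$. Then $Q\mu_s=\mu_{s'}$. Since $g(Y)\le\theta^{N(X)+2}$, every measurable $\varphi\ge0$ satisfies

$$\int_{\{f>0\}}Q\varphi\,d\pi=\mathbb E\frac{Q\varphi(X)}{f(X)}\le\mathbb E\big[\theta^{-N(X)-1}\varphi(Y)\big]\le\theta\,\mathbb E\frac{\varphi(Y)}{g(Y)}=\theta\int_{\{g>0\}}\varphi\,d\pi .$$

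The four supports are disjoint, so the two transitions together satisfy the hypothesis of Lemma A.2. That lemma provides the required kernel. ∎

### A.4 Proof of Theorem 4.3

Write $f=f_k$, $h=f^{p/2}$, $S=\int f^p\,d\pi$ and $R=\mathsf R_p(\rho_k)$. Let $S'$ and $R'$ be the corresponding values at step $k+1$. The definition of $\gamma$ and Lemma A.1 give

$$\|Kh\|_2^2\le S-\gamma\operatorname{Var}_\pi h,\qquad S'\le(1-\eta)S+\eta\int(Kf)^p\,d\pi .$$

**Case $p\ge2$.** Jensen's inequality gives $(Kf)^p\le(Kh)^2$ and

$$\Big(\int h\,d\pi\Big)^2=\Big(\int f^{p/2-1}d\rho_k\Big)^2\le S^{(p-2)/(p-1)}=Se^{-R}.$$

Hence $S'\le S\big(1-\eta\gamma(1-e^{-R})\big)$. Raise this to the power $1/(p-1)\le1$ and use Bernoulli's inequality to obtain

$$e^{R'}-1\le\Big(1-\frac{\eta\gamma}{p-1}\Big)(e^R-1).$$

**Case $1<p<2$.** For $s,t\ge0$, the weighted AM–GM inequality gives $(2-p)s^p+2(p-1)(st)^{p/2}\ge pst^{p-1}$. Equivalently,

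$$s^p-t^p-pt^{p-1}(s-t)\ge(p-1)(s^{p/2}-t^{p/2})^2 .$$

Take $s=f(\xi_0)$ and $t=Kf(\xi_1)$, and average. The term $t^{p-1}(s-t)$ has mean zero, and $\int h\,d\pi\le1$. Therefore

$$S-\int(Kf)^p\,d\pi\ge(p-1)\,\mathbb E\operatorname{Var}\big(h(\xi_0)\mid\xi_1\big)=(p-1)\big(S-\|Kh\|_2^2\big)\ge(p-1)\gamma(S-1).$$

So $S'\le(1-c)S+c$ with $c=(p-1)\eta\gamma$. Convexity of $S\mapsto S^{1/(p-1)}$ gives $e^{R'}-1\le(1-c)(e^R-1)$.

In both cases, iterating proves the theorem. ∎

### A.5 Proof of Theorem 4.4

Put $w=\pi^{-1/d}$.

**Part (a).** The function $w$ is convex. Its nonempty open sublevel sets are convex and have finite volume, so they are bounded. Hence $w_0=\min w>0$.

Let $K(x,\cdot)\le C\pi$. Then $K$ is compact and self-adjoint on $L^2(\pi)$. A mean-zero eigenfunction with eigenvalue $\pm1$ would be bounded, which contradicts ergodicity. Thus $\lambda=\lambda(K)<1$.

*Following a particle.* Let $X_0\sim\rho_0$, $Y_k=T_k(X_k)$ and $X_{k+1}=(1-\eta)X_k+\eta Y_k$. Put $U_k=f_k(X_k)^{-1/d}$ and $V_k=g_k(Y_k)^{-1/d}$. By (5) and convexity of $w$, for every $c\ge0$ we have almost surely

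$$w(X_{k+1})(U_{k+1}-c)\ge(1-\eta)\,w(X_k)(U_k-c)+\eta\,w(Y_k)(V_k-c).\tag{7}$$

Let $M=\limsup_k\|g_k\|_\infty\in[1,C]$ and $b=M^{-1/d}$. If $c<b$, then $V_k\ge c$ for all large $k$. By (7), the negative part of $w(X_k)(U_k-c)$ then decays geometrically. As $w\ge w_0$, it follows that $\liminf U_k\ge b$ almost surely.

Hence $\rho_k(f_k>M+\varepsilon)\to0$ for every $\varepsilon>0$, and so

$$e_k:=\|(f_k-M)_+\|_1\to0 .$$

It remains to prove $M=1$, since then $\|\rho_k-\pi\|_{\rm TV}=e_k$.

*Mass near the top level.* Define

$$\alpha=\lim_{\delta\downarrow0}\limsup_k\pi(f_k>M-\delta),\qquad\beta=\lim_{\delta\downarrow0}\limsup_k\pi(g_k>M-\delta).$$

Both $(f_k-M)_+$ and $(g_k-M)_+$ tend to zero in $L^1$. Therefore

$$M\alpha=\lim_{\delta\downarrow0}\limsup_k\mathbb P(U_k<b+\delta),\qquad M\beta=\lim_{\delta\downarrow0}\limsup_k\mathbb P(V_k<b+\delta).$$

In particular, $\alpha\le1/M$.

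*Interpolation gives $\alpha\le\beta$.* We have $\mathbb P(w(X_k)>L)\le M\pi(w>L)+e_k$, so the variables $w(X_k)$ are tight. The negative part of $w(X_k)(U_k-b)$ thus tends to zero in probability. Consider the event

$$U_{k+1}<b+\delta,\qquad w(X_{k+1})\le L,\qquad w(X_k)(U_k-b)\ge-\delta .$$

On this event, (7) gives $V_k<b+(L+1)\delta/(\eta w_0)$. Let $k\to\infty$, then $\delta\to0$, then $L\to\infty$. We obtain $\alpha\le\beta$.

*The kernel forces $\alpha=1$.* Let $A_k=\{f_k>M-\delta\}$. Applying $K$ to $f_k\le M-\delta+\delta1_{A_k}+(f_k-M)_+$ gives

$$g_k\le M-\delta+\delta\,K1_{A_k}+Ce_k.\tag{8}$$

Since $K1_{A_k}\le C\pi(A_k)$, the definition of $M$ and (8) imply $\alpha\ge1/C>0$.

On $\{g_k>M-\delta^2\}$, inequality (8) also gives $K1_{A_k}\ge1-\delta-Ce_k/\delta$. Moreover,

$$\|K1_{A_k}\|_2^2\le\lambda^2\pi(A_k)+(1-\lambda^2)\pi(A_k)^2 .$$

Apply Chebyshev's inequality, and let $k\to\infty$ and then $\delta\to0$. This yields $\beta\le\lambda^2\alpha+(1-\lambda^2)\alpha^2$. Together with $0<\alpha\le\beta$ and $\lambda<1$, it gives $\alpha\ge1$. Since $\alpha\le1/M$, we conclude that $M=1$.

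**Part (b).** The function $w$ is $C^2$ and not convex. So there are $z$ and $v\ne0$ for which $s\mapsto w(z+sv)$ is strictly concave on $[-1,1]$. Let $\ell$ be the affine function that agrees with it at $\pm1$. Let $B_s$ be the ball with centre $z+sv$ and radius $r\ell(s)$. As $r\to0$,

$$\pi(B_s)\sim c_d\,r^d\,\big(\ell(s)/w(z+sv)\big)^d ,$$

where $c_d$ is the volume of the unit ball. For small $r$, the balls $B_{\pm a}$ and $B_{\pm1}$ are therefore disjoint, and $\pi(B_{\mp a})<\pi(B_{\pm1})$.

Apply Lemma A.2 with $Q(x,\cdot)=\pi(\,\cdot\mid B_{\pm1})$ for $x\in B_{\mp a}$. By (4), $(1-\eta)B_{\mp a}+\eta B_{\pm1}=B_{\pm a}$. Every orbit started in one of $B_{-a}$ and $B_a$ thus alternates between them. ∎

### A.6 Proof of Theorem 4.5

**Part (a).** Inequality (7) holds for every kernel. Apply it with $c=\|f_k\|_\infty^{-1/d}$, and use $\|g_k\|_\infty\le\|f_k\|_\infty$.

**Part (b).** After a translation, there is $v\ne0$ with $w(v)+w(-v)<2w(0)$. Choose $c_\pm>w(\pm v)/w(0)$ with $c_++c_-<2$. On $A=\{|x|<r\}$, define

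$$F(x)=\begin{cases}v+c_+x,&x\cdot v<0,\\-v+c_-x,&x\cdot v\ge0.\end{cases}$$

For small $r<|v|$, the map $F$ is injective and $F(A)\cap A=\emptyset$. The $\pi$-density of $F_\#(\pi|_A)$ at $F(x)$ is

$$\frac{\pi(x)}{c_\pm^d\,\pi(F(x))}=\Big(\frac{w(F(x))}{c_\pm w(x)}\Big)^d.\tag{9}$$

For small $r$, this is at most some $\theta<1$. Apply Lemma A.2 with $Q(x,\cdot)=\delta_{F(x)}$, and put $\eta_0=r/|v|$. The kernel does not depend on $\eta$.

Let $\eta\le\eta_0$ and $\alpha_\pm=1-\eta+\eta c_\pm$. Then $\alpha_\pm>0$ and $\alpha_++\alpha_-<2$. Define

$$G(t)=\begin{cases}\alpha_+t+\eta,&-\eta\le t<0,\\\alpha_-t-\eta,&0\le t<\eta.\end{cases}$$

This is an injective map of $[-\eta,\eta)$ into itself. Its image misses the nondegenerate interval $I_*=[\eta(\alpha_--1),\,\eta(1-\alpha_+))$.

By injectivity, the sets $G^k(I_*)$ are pairwise disjoint. Hence at most one point of $I_*$ has an orbit that meets $0$. Choose an open interval $I\subset I_*$ avoiding that point. Then the sets $G^k(I)$ are disjoint open intervals, none containing $0$, and their lengths are summable.

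Let $B_k$ be the open ball with diameter $\{tv:t\in G^k(I)\}$. It lies in $A$, on one side of $v^\perp$. On $B_k$, the map $F$ is a positive dilation followed by a translation, so it is the gradient of a convex function. If $\rho_k$ is concentrated on $B_k$, then $T_k=F$ almost everywhere, and $\rho_{k+1}$ is concentrated on $B_{k+1}$. Induction finishes the proof. ∎

**The Gaussian mixture.** For the example of Section 5, take $c_\pm=1/2$ and $r=|v|/2$. Each $x\in A$ is at distance at least $|v|/2$ from both means, while $F(x)$ is within $|v|/4$ of one of them. So $F$ is injective, $F(A)\cap A=\emptyset$, and (9) is at most $\theta=2^{d+1}e^{-3|v|^2/32}$. We get $\eta_0=1/2$, and Lemma A.2 gives $\|K^3(x,\cdot)-\pi\|_{\rm TV}\le4\theta$.

### A.7 Proof of Theorem 4.6

**Step 1: the sliced step on ellipsoids.** Let $\nu(z,u)$ be uniform on the axis-aligned ellipsoid with centre $z$ and semi-axes $e^{u_1},\dots,e^{u_d}$. Its projection on $\omega$ is a fixed law, shifted by $\omega\cdot z$ and scaled by

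$$\sigma_u(\omega)=\Big(\sum_ie^{2u_i}\omega_i^2\Big)^{1/2}.$$

Suppose $\rho_k=\nu(z,u)$ and $K\rho_k=\nu(z',u+t)$. Then every $T_{k,\omega}$ is affine, and

$$v_k(x)=z'-z+d\,\mathbb E_\omega\big[(\sigma_{u+t}/\sigma_u-1)\,\omega\omega^\top\big](x-z).$$

The matrix here is diagonal by symmetry. Hence

$$\rho_{k+1}=\nu\big((1-\eta)z+\eta z',\ u+\Psi(u,t)\big),\qquad\Psi_i(u,t)=\log\Big(1-\eta+\eta d\,\mathbb E_\omega\Big[\omega_i^2\,\frac{\sigma_{u+t}}{\sigma_u}\Big]\Big).\tag{10}$$

The map $\Psi$ is smooth and $\Psi(u,0)=0$. It is unchanged when a multiple of $\mathbf 1=(1,\dots,1)$ is added to $u$.

Let $Z$ be a standard Gaussian vector. Put $s_j=e^{2u_j}Z_j^2/\sum_ie^{2u_i}Z_i^2$ and $P_j=\mathbb Es_j$. Then $\partial_t\Psi(u,0)=\eta\,\mathsf M(u)$, where Gaussian integration by parts gives

$$\mathsf M_{ij}=\mathbb E[Z_i^2s_j]=P_j+\mathsf L_{ij},\qquad\mathsf L_{ij}=\frac{\partial P_j}{\partial u_i}=2\,\mathbb E[\delta_{ij}s_j-s_is_j].$$

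The matrix $\mathsf L$ is the Laplacian of the complete graph with weights $c_{ij}=2\,\mathbb E[s_is_j]>0$.

If $\mathsf Mt=0$, summing coordinates gives $P\cdot t=0$. Then $\mathsf Lt=0$, so $t$ is a multiple of $\mathbf 1$, and hence $t=0$. Thus $\mathsf M$ is invertible. The smooth vector field $\Lambda=(\mathsf M^\top)^{-1}\mathbf 1$ satisfies

$$\mathbf 1\cdot\Lambda=d,\qquad\sum_{j\ne i}c_{ij}(\Lambda_i-\Lambda_j)=1-dP_i.\tag{11}$$

**Step 2: $\Lambda$ has positive circulation around some loop.** Suppose $\Lambda_i>\Lambda_j$, and sum the second equation in (11) over all indices $l$ with $\Lambda_l\ge\Lambda_i$. The internal terms cancel and the remaining terms are positive. It follows that

$$c_{ij}\,|\Lambda_i-\Lambda_j|\le d\qquad\text{for all }i\ne j.$$

Since $d\ge3$, we may restrict to $u=(x,-x,0,\dots,0,y)$ with $x\in[0,1]$ and $y\le0$. For $i,j<d$, the weight $c_{ij}$ decreases in $y$, so it is bounded below on this strip. Thus $\Lambda_i-\Lambda_j=O(1)$ for $i,j<d$.

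The first equation in (11) now gives $\Lambda_i=-\Lambda_d/(d-1)+O(1)$ for $i<d$. The second, with $i=d$, gives

$$\frac d{d-1}\,\Lambda_d=\frac{1-dP_d}{\mathsf L_{dd}}+O(1).\tag{12}$$

Put $\varepsilon=e^{2y}$ and $\Pi_x(t)=(1+2t\cosh2x+t^2)^{-1/2}(1+t)^{-(d-3)/2}$. Apply $1/S=\frac12\int_0^\infty e^{-tS/2}dt$ to the denominator of $s_d$, and then differentiate in $y$. We obtain

$$P_d=\frac\varepsilon2\int_0^\infty\frac{\Pi_x(t)\,dt}{(1+\varepsilon t)^{3/2}},\qquad\mathsf L_{dd}=\varepsilon\int_0^\infty\frac{(1-\varepsilon t/2)\,\Pi_x(t)\,dt}{(1+\varepsilon t)^{5/2}}.$$

Let $y\to-\infty$. Since $\Pi_x(t)\le(1+t)^{-1}$, we have $0<\mathsf L_{dd}\le2P_d=O(\varepsilon|y|)$. The difference $\Pi_0-\Pi_1$ is positive, bounded and $O(t^{-2})$. Dominated convergence therefore gives

$$\mathsf L_{dd}(0,y)-\mathsf L_{dd}(1,y)=(c+o(1))\,\varepsilon\qquad\text{for some }c>0 .$$

Substituting into (12),

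$$\frac d{d-1}\big(\Lambda_d(1,y)-\Lambda_d(0,y)\big)=\frac{(c+o(1))\,\varepsilon+O(\varepsilon^2y^2)}{\mathsf L_{dd}(0,y)\,\mathsf L_{dd}(1,y)}+O(1).$$

The denominator is positive and $O(\varepsilon^2y^2)$, so this tends to $+\infty$.

On the strip, $\Lambda\cdot du=(\Lambda_1-\Lambda_2)\,dx+\Lambda_d\,dy$, and the first coefficient is bounded. The circulation $\Gamma$ around the square $[0,1]\times[y-1,y]$ is therefore positive once $y$ is negative enough.

**Step 3: a cycle of shapes.** Let $u^0(s)$, $s\in[0,1]$, be a Lipschitz parametrisation of that loop. Put $u(s)=u^0(s)+\chi(s)\mathbf 1$, where

$$\chi(0)=0,\qquad\dot\chi=\big(\Gamma-\Lambda(u^0)\cdot\dot u^0\big)/d .$$

Then $\chi(1)=0$, so $u$ is closed. The field $\Lambda$ is invariant under shifts along $\mathbf 1$, so (11) gives $\Lambda(u)\cdot\dot u=\Gamma$ almost everywhere.

Put $u^{(k)}=u(k/n)$. For large $n$, the inverse function theorem, applied uniformly along the loop, gives vectors $t^{(k)}$ with

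$$\Psi(u^{(k)},t^{(k)})=u^{(k+1)}-u^{(k)},\qquad t^{(k)}=\eta^{-1}\mathsf M(u^{(k)})^{-1}\big(u^{(k+1)}-u^{(k)}\big)+O(n^{-2}).$$

Consequently,

$$\mathbf 1\cdot t^{(k)}=\eta^{-1}\Lambda(u^{(k)})\cdot\big(u^{(k+1)}-u^{(k)}\big)+O(n^{-2})=\frac{\Gamma}{\eta n}+O(n^{-2}).$$

Fix $n\ge3$ so large that these numbers are all positive. Each is the logarithm of the volume ratio between the proposed ellipsoid and the current one.

**Step 4: the kernel.** Let $z_0,\dots,z_{n-1}$ be consecutive vertices of a regular $n$-gon of radius $\delta$ about the origin, with $z_n=z_0$. Put $z_k'=z_k+(z_{k+1}-z_k)/\eta$. Since $\eta<1$, the points $z_k'$ form a strictly larger regular $n$-gon, so all $2n$ centres are distinct.

Subtract $L\mathbf 1$ from every $u^{(k)}$, which does not affect $\Psi$. Let $E_k$ and $E_k'$ be the ellipsoids carrying $\nu(z_k,u^{(k)})$ and $\nu(z_k',u^{(k)}+t^{(k)})$. Take $\delta$ small and then $L$ large. The $2n$ ellipsoids are then disjoint, and by continuity of $\pi$,

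$$\theta:=\max_k\ e^{-\mathbf 1\cdot t^{(k)}}\,\frac{\sup_{E_k}\pi}{\inf_{E_k'}\pi}<1 .$$

For $x\in E_k$, let $Q(x,\cdot)$ be uniform on $E_k'$. On $E_k'$ we have $\pi(E_k)/\operatorname{vol}(E_k')\le\theta\pi$. Lemma A.2 therefore completes $Q$ to a bounded uniformly ergodic kernel. By (10), the distributions $\nu(z_k,u^{(k)})$ form an orbit of (2) with period $n$. ∎
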